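\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Boundary Control of the Kuramoto-Sivashinsky Equation Without Injecting Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the nonlinear Kuramoto-Sivashinsky equation can be stabilized by actuators that only remove energy. The actuators assign the value of the state, with zero slope, at both ends of an interval and at one inner point. When the inner input is zero, we prove that such actuators can make the origin Lyapunov stable only if it is already stable with zero inputs. This holds for every sensing scenario and every control law, and it applies to recently proposed feedback laws based on intermittent sensing. When the inner input is used, the answer changes: on an explicit range of unstable parameters, periodically switched springs achieve local exponential stability and never inject energy. Finally, when the inner point is the midpoint and the destabilizing coefficient is large enough, stabilization is again impossible, even if the three actuators may store and share the energy that they remove.
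\end{abstract}

\section{Introduction}

Many boundary controllers for nonlinear partial differential equations come from an energy balance. One differentiates the squared $\mathcal L^2$ norm of the state and chooses the inputs so that the boundary terms are negative \cite{K99,LK}. Such a controller removes energy from the system, and is therefore passive in the sense of \cite{W}. The method is attractive because it handles the nonlinearity directly. However, the instability is often produced inside the domain, and it is not clear how much of it can be compensated by removing energy at a few points.

The Kuramoto-Sivashinsky equation, with destabilizing coefficient $\lambda$, is a natural test case. In \cite{LK}, it is stabilized on the unit interval by an energy method when $\lambda<4\pi^2$, a range in which the clamped equation is already stable. Larger values of $\lambda$ have been treated by spectral methods, which place no restriction on the sign of the boundary power. In \cite{CGM}, the linear equation is shown to be null controllable by one boundary input, except at critical values of $\lambda$. In \cite{CL}, the nonlinear equation is locally stabilized at any rate, again outside a critical set. Local output-feedback stabilization is obtained in \cite{Lh}, and the critical set of \cite{CL} is removed in \cite{BKS} by means of a second input.

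The energy method is applied to arbitrary $\lambda$ in \cite{MPW}. There, the interval $(0,L)$ is cut at a point $Y$, the two parts are measured in turn, and the state is assigned at $0$, $Y$, and $L$. Because of the convection, the boundary terms are cubic in the inputs, which suggests that they can be made as negative as desired. Global exponential estimates are derived from this observation. The design is made adaptive in \cite{BMWP}, and is extended to other convective equations in \cite{BKMW}. In these works, the estimates are derived along closed-loop solutions whose existence is not proved. As far as we know, it has not been asked whether any input that only removes energy can stabilize the unstable equation.

In this paper, we study this question for the actuators of \cite{MPW} and prove three results.
\begin{itemize}
\item When the input at $Y$ is zero, the origin can be made Lyapunov stable without injecting energy if and only if $\lambda\max\{Y,L-Y\}^2\le4\pi^2$. Beyond this threshold, for an open set of small initial states, the input can only strengthen a lower bound on the growth of the most unstable mode.
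\item When the input at $Y$ is used, this threshold can be crossed by periodically switched springs. For example, if $Y=L/2$, the threshold is $\lambda L^2=16\pi^2$, and we obtain local exponential stability for $16\pi^2<\lambda L^2<20\pi^2$.
\item When $Y=L/2$ and $\lambda L^2$ exceeds an absolute constant, the origin cannot be made stable even if we only require that the total energy supplied up to each time be nonpositive.
\end{itemize}
The obstruction is not a lack of controllability, since the mode that grows is controllable.

Each proof builds on a known idea. The first combines the positivity of collocated self-adjoint systems, familiar from relaxation systems \cite{W}, with an inequality of Beurling-Deny type \cite{O}. The second follows Leonov's approach to the Brockett problem \cite{Le}, in which a periodic gain sends unstable directions into the stable subspace. Here, this has to be done with positive, decentralized gains. The third uses a frequency condition on a shifted line, as in classical instability criteria \cite{BL} and in dominance theory \cite{MFS}. The work there is to verify the condition for all large $\lambda$.

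Section \ref{sec:pf} states the problem, and Section \ref{sec:ga} collects the tools. Sections \ref{sec:m1} and \ref{sec:m2} contain the main results. The lemmas are proved in the Appendix.

\medskip
\textbf{Notation.} For $h\in\mathbb R$, we let $h_\pm:=\max\{\pm h,0\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\mathcal L^2$ on the interval under consideration. For a bilinear form $a$, we write $a(\phi):=a(\phi,\phi)$. A function on an interval is called even or odd with reference to the midpoint. The letters $c$ and $C$ denote positive constants that do not depend on the solution and may change from line to line.

\section{Problem Formulation}\label{sec:pf}

Let $\lambda>0$ and $0<Y<L$. We consider the equation
\[
\Sigma:\quad u_t=-uu_x-\lambda u_{xx}-u_{xxxx}
\]
on the sub-domains $J_1:=(0,Y)$ and $J_2:=(Y,L)$. We denote their lengths by $\ell_1,\ell_2$, and we let
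\[
\Lambda_j:=\lambda\ell_j^2/\pi^2 .
\]

\subsection{Boundary Control}

With $(x_1,x_2,x_3):=(0,Y,L)$, the boundary conditions of \cite{MPW} are
\[
u(x_i,t)=u_i(t),\qquad u_x(x_i,t)=0,\qquad i\in\{1,2,3\},
\]
where $u_1,u_2,u_3$ are the inputs. We introduce
\[
X:=\{\phi\in H^2(0,L):\phi'(x_i)=0\ \ \forall i\},\qquad
X_0:=\{\phi\in X:\phi(x_i)=0\ \ \forall i\},
\]
and the form $a(\phi,\chi):=\int(\phi''\chi''-\lambda\phi'\chi')\,dx$.

\begin{definition}\label{def:sol}
Let $I=[0,T]$ or $I=[0,\infty)$. A \emph{solution} on $I$ is a function $u\in C(I;\mathcal L^2)\cap\mathcal L^2_{\rm loc}(I;X)$ whose inputs $u_i:=u(x_i,\cdot)$ belong to $\mathcal L^\infty_{\rm loc}(I)$, and for which there exist $F_1,F_2,F_3\in\mathcal L^1_{\rm loc}(I)$ such that, in the sense of distributions,
\begin{equation}\label{weak}
\frac{d}{dt}\langle u,\phi\rangle=-a(u,\phi)-\langle uu_x,\phi\rangle+\sum_{i=1}^3F_i\,\phi(x_i)\qquad\forall\phi\in X .
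\end{equation}
The solution is \emph{complete} if $I=[0,\infty)$.
\end{definition}

The inputs are allowed to be discontinuous. If the $H^4$ norms of $u$ on $J_1$ and $J_2$ are integrable in time, then \eqref{weak} is obtained from $\Sigma$ by integration by parts, with the forces
\begin{equation}\label{forces}
F_1=u_{xxx}(0),\qquad F_2=u_{xxx}(Y^+)-u_{xxx}(Y^-),\qquad F_3=-u_{xxx}(L).
\end{equation}

\subsection{Energy Extraction}

By Lemma \ref{lem:chain} below, every solution satisfies
\begin{equation}\label{energy}
\frac{d}{dt}\frac{\|u\|^2}{2}=-a(u)+P_1+P_2+P_3,
\end{equation}
where the powers delivered by the three actuators are
\[
P_1:=u_1F_1+\frac{u_1^3}{3},\qquad P_2:=u_2F_2,\qquad P_3:=u_3F_3-\frac{u_3^3}{3}.
\]

\begin{definition}\label{def:stab}
A solution is \emph{extracting} if $P_i\le0$ almost everywhere for each $i$. The origin is \emph{stabilizable by extraction} if, for each $\epsilon>0$, every initial state that is small enough in $\mathcal L^2$ admits a complete extracting solution with $\sup_t\|u(t)\|\le\epsilon$. It is \emph{exponentially stabilizable by extraction} if there exist $\kappa,\gamma>0$ such that every small enough initial state admits a complete extracting solution with $\|u(t)\|\le\kappa e^{-\gamma t}\|u(0)\|$.
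\end{definition}

\begin{problem}
For which $(\lambda,Y,L)$ is the origin stabilizable by extraction?
\end{problem}

\begin{remark}
Definition \ref{def:stab} only asks for one suitable solution from each initial state. Hence, a negative answer covers all controllers, whether static, dynamic, adaptive, or discontinuous, and all sensing scenarios.
\end{remark}

\section{General Approach}\label{sec:ga}

We start with a chain rule. The choice $\Psi=\|\cdot\|^2/2$ gives \eqref{energy}.

\begin{lemma}\label{lem:chain}
Let $u$ be a solution that takes its values, for almost all $t$, in a closed subspace $X'$ of $X$. Let $\Psi\in C^1(\mathcal L^2(0,L))$ have a Lipschitz gradient. Assume that, for $\phi\in X'$, we have $\nabla\Psi(\phi)\in X$ and $\|\nabla\Psi(\phi)\|_{H^2}\le C\|\phi\|_{H^2}$, and that the value of $\nabla\Psi(\phi)$ at each $x_i$ is a continuous function of $\phi(x_i)$. Then, $\Psi(u)$ is locally absolutely continuous and, with $\chi:=\nabla\Psi(u)$,
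\[
\frac{d}{dt}\Psi(u)=-a(u,\chi)-\langle uu_x,\chi\rangle+\sum_{i=1}^3F_i\,\chi(x_i).
\]
\end{lemma}

In the rest of this section, we work on a single interval $(0,\ell)$ and let $\Lambda:=\lambda\ell^2/\pi^2$. If $\phi\in H^2(0,\ell)$ has zero slope at both ends, then $\|\phi'\|^2\le\|\phi\|\|\phi''\|$. Hence,
\begin{equation}\label{basic}
a(\phi)\ge\tfrac12\|\phi''\|^2-\tfrac{\lambda^2}{2}\|\phi\|^2,\qquad
\|\phi\phi'\|\le C\|\phi\|_{H^1}^2\le C\|\phi\|\|\phi\|_{H^2}.
\end{equation}
On such functions, $-a$ is diagonal in the basis $\{\cos(n\pi x/\ell)\}_{n\ge0}$, with eigenvalues
\begin{equation}\label{sigma}
\sigma_n:=\lambda^2\,\frac{n^2}{\Lambda}\Big(1-\frac{n^2}{\Lambda}\Big).
\end{equation}

Next, we let $\mu_1\ge\mu_2\ge\cdots$ be the growth rates of the clamped problem
\[
\psi_n''''+\lambda\psi_n''=-\mu_n\psi_n,\qquad\psi_n\in H_0^2(0,\ell).
\]
The $\psi_n$ form an orthonormal basis of $\mathcal L^2$, and we choose their signs so that
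\[
b_n:=-\psi_n'''(0)\ge0 .
\]
For $\phi\in H^2(0,\ell)$ with zero slope at both ends, integration by parts gives
\begin{equation}\label{green}
a(\phi,\psi_n)=-\mu_n\langle\phi,\psi_n\rangle-b_n\phi(0)-\psi_n'''(\ell)\phi(\ell).
\end{equation}
The threshold in the first item below is known from \cite{LK}.

\begin{lemma}\label{lem:spec}
The following properties hold.
\begin{enumerate}
\item[(i)] If $\Lambda\le4$, then $\mu_1\le-\lambda^2(4-\Lambda)/\Lambda^2$. If $\Lambda>4$, then $\mu_1>0$.
\item[(ii)] If $\Lambda\ne4$, then the basis can be chosen so that $b_1>0$.
\item[(iii)] If $\Lambda\le5$, then $\psi_1$ is even and $\mu_2\le-2\lambda^2/5$.
\end{enumerate}
\end{lemma}

We always make the choice in (ii). The equation has no maximum principle in the variable $x$. We replace it by an order on the modal coefficients. For $\phi\in\mathcal L^2(0,\ell)$, we let
\[
\phi^\oplus:=\sum_n\langle\phi,\psi_n\rangle_+\,\psi_n,\qquad
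\phi^\ominus:=\sum_n\langle\phi,\psi_n\rangle_-\,\psi_n,
\]
so that $\phi=\phi^\oplus-\phi^\ominus$. The key fact is that this decomposition also splits the boundary value into its positive and negative parts. To state it, we let
\[
X_1:=\{\phi\in H^2(0,\ell):\phi'(0)=\phi(\ell)=\phi'(\ell)=0\}.
\]

\begin{lemma}\label{lem:order}
Let $\phi\in X_1$ and $h:=\phi(0)$. Then, $\phi^\ominus\in X_1$, $\|\phi^\ominus\|_{H^2}\le C\|\phi\|_{H^2}$, and $\phi^\ominus(0)=h_-$. Furthermore,
\[
a(\phi^\oplus,\phi^\ominus)\le-b_1\langle\phi,\psi_1\rangle_+\,h_- .
\]
\end{lemma}

The last lemma of this section absorbs the cubic boundary term.

\begin{lemma}\label{lem:cubic}
If $\Lambda>4$, then there exists $K>0$ such that, for each $\phi\in X_1$ with $\|\phi\|\le1$,
\[
-a(\phi)+\tfrac13|\phi(0)|^3\le\mu_1\|\phi\|^2+K|\phi(0)|\,\|\phi\| .
\]
\end{lemma}

\section{Main Result 1: Control at $x=0$ and $x=L$}\label{sec:m1}

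Throughout this section, the inner input $u_2$ is zero. We denote by $w$ the restriction of $u$ to $J_1$, and $(\mu_1,\psi_1,b_1)$ refer to $J_1$. The symmetry $u(x)\mapsto-u(L-x)$ exchanges the two sub-domains, as well as $P_1$ and $P_3$. Hence, it is enough to study $J_1$.

\subsection{$\mathcal L^2$ Instability}

\begin{theorem}\label{thm1}
Assume that $\Lambda_1>4$. There exist $\eta,r>0$, depending only on $(\lambda,Y)$, with the following property. Let $\rho>0$, and let $u$ be a solution on $[0,T]$ such that $u_2=0$ and
\[
\|w(0)-\rho\psi_1\|\le\eta\rho,\qquad
\int_0^Te^{-2\mu_1t}(P_1)_+\,dt\le\eta^2\rho^2,\qquad
\sup_{[0,T]}\|w\|\le r .
\]
Then, for all $t\in[0,T]$,
\begin{equation}\label{growth}
\langle w(t),\psi_1\rangle\ge\frac12\Big(\rho e^{\mu_1t}+b_1\int_0^te^{\mu_1(t-s)}|u_1(s)|\,ds\Big).
\end{equation}
In particular, $T\le\mu_1^{-1}\ln(2r/\rho)$.
\end{theorem}

Note that the input enters \eqref{growth} through its absolute value. Note also that a small injection of energy is tolerated.

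\begin{proof}
We write $(\mu,b,h):=(\mu_1,b_1,u_1)$. With $K$ from Lemma \ref{lem:cubic}, we take $\eta:=\min\{1/30,\,b/(13K)\}$. The radius $r\le1$ is fixed below.

\emph{Step 1: Differential inequalities.} Let $z:=\langle w,\psi_1\rangle$ and $m:=\|w^\ominus\|$. By \eqref{weak} and \eqref{green},
\[
\dot z\ge\mu z+bh-\|ww_x\| .
\]
We use Lemma \ref{lem:chain} with $X':=\{\phi\in X:\phi(Y)=0\}$. Applied to $\|w\|^2/2$, it gives
\begin{equation}\label{energy1}
\frac{d}{dt}\frac{\|w\|^2}{2}=-a(w)+P_1 .
\end{equation}
By Lemma \ref{lem:order}, it also applies to $m^2/2$, whose gradient is $-w^\ominus$ extended by zero. This gives
\[
\frac{d}{dt}\frac{m^2}{2}=a(w^\oplus,w^\ominus)-a(w^\ominus)+\langle ww_x,w^\ominus\rangle-F_1h_- .
\]
When $h<0$, we have $-F_1h_-=hF_1=P_1+h_-^3/3$. Hence, $-F_1h_-\le(P_1)_++h_-^3/3$ in all cases. Using Lemma \ref{lem:order}, and Lemma \ref{lem:cubic} for $w^\ominus$, we obtain
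\[
\frac{d}{dt}\frac{m^2}{2}\le\mu m^2+(Km-bz)h_-+\|ww_x\|\,m+(P_1)_+ .
\]
Now, we introduce the rescaled variables
\[
(Z,M,U,H,\Phi):=\frac{e^{-\mu t}}{\rho}\big(z,\,m,\,\|w\|,\,h,\,\|ww_x\|\big),\qquad p:=\frac{e^{-2\mu t}}{\rho^2}(P_1)_+ .
\]
After applying Lemma \ref{lem:cubic} to \eqref{energy1}, we have
\begin{align}
\dot Z&\ge bH-\Phi,\label{iZ}\\
\tfrac{d}{dt}\,U^2/2&\le K|H|U+p,\label{iU}\\
\tfrac{d}{dt}\,M^2/2&\le(KM-bZ)H_-+\Phi M+p,\label{iM}
\end{align}
with $Z(0)\ge1-\eta$, $U(0)\le1+\eta$, $M(0)\le\eta$, and $\int_0^Tp\le\eta^2$. We must prove that $Z\ge W/2$, where $W$ is the nondecreasing function
\[
W(t):=1+b\int_0^t|H|\,ds .
\]

\emph{Step 2: The nonlinear term.} Let $\bar U(t):=\sup_{[0,t]}U$. Integrating \eqref{iU} gives $\bar U^2\le4+2(K/b)W\bar U$. Hence, $\bar U\le(2+2K/b)W$. Next, \eqref{basic} and \eqref{energy1} imply that
\[
\|w_{xx}\|^2\le-\tfrac{d}{dt}\|w\|^2+\lambda^2\|w\|^2+2(P_1)_+ .
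\]
We multiply by $e^{-\mu s}$ and integrate, to obtain
\[
\int_0^te^{-\mu s}\|w_{xx}\|^2ds\le\rho^2\bar U(t)^2+\frac{\lambda^2}{\mu}\rho^2e^{\mu t}\bar U(t)^2+2\eta^2\rho^2e^{\mu t}.
\]
On $X_1$, we have $\|ww_x\|\le C\|w_{xx}\|^2$. Thus, for some $C_0$ depending only on $(\lambda,Y)$,
\begin{equation}\label{Phi}
\int_0^t\Phi\,ds\le C_0\,\rho e^{\mu t}W(t)^2 .
\end{equation}
We fix $r:=\min\{1,\eta/(2C_0)\}$.

\emph{Step 3: Invariance.} The inequalities
\begin{equation}\label{boot}
Z\ge W/2,\qquad KM\le bW/4
\end{equation}
are strict at time zero. Assume that they hold on $[0,t]$. By continuity, it is enough to show that they are strict at $t$.

First, $\rho e^{\mu t}W(t)\le2z(t)\le2r$, so that \eqref{Phi} gives $\int_0^t\Phi\le\eta W(t)$. Let $\bar M:=\sup_{[0,t]}M$. By \eqref{iM} and \eqref{boot},
\[
M(t')^2+\frac b2\int_0^{t'}WH_-\,ds\le3\eta^2+2\eta W(t)\bar M\qquad\forall t'\le t .
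\]
It follows that $\bar M\le3\eta W(t)$, and then that the right-hand side is at most $9\eta^2W(t)^2$. In particular, $KM(t)<bW(t)/4$.

Next, let $R(t'):=b\int_0^{t'}H_-\,ds$. Since $R\le W$, we have
\[
\tfrac14R(t)^2\le\tfrac12\int_0^tW\dot R\,ds\le9\eta^2W(t)^2,
\]
that is, $R(t)\le6\eta W(t)$. Finally, we integrate \eqref{iZ} and use $H=|H|-2H_-$, to obtain
\[
Z(t)\ge1-\eta+(W(t)-1)-2R(t)-\eta W(t)\ge(1-14\eta)W(t)>W(t)/2 .\qedhere
\]
\end{proof}

\subsection{The Exact Threshold}

\begin{corollary}\label{cor1}
Under the constraint $u_2=0$, the origin is stabilizable by extraction if and only if $\max\{\Lambda_1,\Lambda_2\}\le4$. It is exponentially stabilizable by extraction if and only if $\max\{\Lambda_1,\Lambda_2\}<4$. In both cases, zero inputs are enough.
\end{corollary}

\begin{proof}
For zero inputs, small initial states give rise to solutions on $[0,1]$ (Lemma \ref{lem:wp} below). The stated stability, and hence completeness, then follow from \eqref{energy} and Lemma \ref{lem:spec}(i). If $\Lambda_1>4$, Theorem \ref{thm1} excludes stability.

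It remains to exclude exponential stability when $\Lambda_1=4$. Let $\psi:=1-\cos(2\pi x/Y)$ on $J_1$, extended by zero. Then, $a(\phi,\psi)=0$ for each $\phi\in X$, so that $\frac{d}{dt}\langle u,\psi\rangle=\frac12\int\psi'u^2dx$. An exponential estimate starting from $u(0)=\rho\psi$ would give $\rho\|\psi\|^2\le C\rho^2$, which is false for small $\rho>0$.
\end{proof}

\begin{remark}
In \cite[Theorem 1]{MPW}, and in \cite[(7)--(8)]{BMWP} without perturbation, one has $u_2=0$. At each time, either $u_1=0$ or $u_1$ is designed so that $u_1^3/3+u_1w_{xxx}(0)\le0$. Hence, Theorem \ref{thm1} applies whenever $\lambda Y^2>4\pi^2$, for all values of the design parameters. Given any $\kappa\ge1$, consider the nonempty open set of initial states such that $\|u(0)\|<r/\kappa$ and $\|w(0)-\rho\psi_1\|<\eta\rho$ for some $\rho>0$. No complete closed-loop solution starting in this set satisfies $\|u(t)\|\le\kappa\|u(0)\|$ for all $t$. Thus, the exponential estimates of these works can hold along all solutions only if there is no complete solution, in the sense of Definition \ref{def:sol}, from these states. The reason is that $w_{xxx}(0)$ responds to $u_1$, so a design inequality may be solvable for each value of $w_{xxx}(0)$ without being realizable along a trajectory.
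\end{remark}

\section{Main Result 2: Additional Control at $x=Y$}\label{sec:m2}

We now allow $u_2\ne0$. We first show that the threshold of Corollary \ref{cor1} can be crossed, and then that an obstruction reappears for large $\lambda$.

\subsection{Control Design}

We use the feedback law
\begin{equation}\label{spring}
u_i=-F_i/k_i(t),\qquad k(t)\in(0,\infty]^3 .
\end{equation}
Each actuator thus behaves as a spring of stiffness $k_i$, and $k_i=\infty$ means that $u_i=0$. For a constant $k$, we let $A_k$ be the self-adjoint operator associated with the form
\[
a(\phi)+\sum_{k_i<\infty}k_i\phi(x_i)^2\quad\text{on}\quad\{\phi\in X:\phi(x_i)=0\text{ if }k_i=\infty\}.
\]
The linearized closed loop has the semigroup $S_k(t):=e^{-tA_k}$. We write $S_\infty$ when all three points are clamped.

\begin{assumption}\label{ass}
One of the following conditions holds.
\begin{enumerate}
\item[(a)] $\Lambda_1,\Lambda_2\in(5/4,5)\setminus\{4\}$.
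\item[(b)] $4<\Lambda_1\le17/4$ and $4/3\le\Lambda_2\le3$.
\end{enumerate}
\end{assumption}

In case (b), we will keep $u_3=0$, which is the second configuration of \cite{MPW}. We let
\[
(\mathcal J,s,\nu):=\big(\{1,2\},\tfrac{4}{25}\lambda^2,\tfrac25\lambda^2\big)\ \text{ in case (a)},\qquad
(\mathcal J,s,\nu):=\big(\{1\},\tfrac1{16}\lambda^2,\tfrac19\lambda^2\big)\ \text{ in case (b)}.
\]
For $j\in\mathcal J$, we denote by $\psi^j$ the first clamped mode of $J_j$, extended by zero. We let $\Pi$ be the orthogonal projection onto the span of these modes. It commutes with $S_\infty$.

The idea is to find springs whose dominant mode, although it grows, is orthogonal to the modes $\psi^j$. This happens at $\tau_j=1$ in the following family.

\begin{lemma}\label{lem:springs}
Under Assumption \ref{ass}, we have
\begin{equation}\label{dich}
\|S_\infty(t)\|\le e^{st},\qquad\|S_\infty(t)(I-\Pi)\|\le e^{-\nu t}.
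\end{equation}
Furthermore, there exist a box $B=[1-\delta,1+\delta]^{\mathcal J}$, with $\delta>0$, and gains $k(\tau)$ and unit vectors $\phi_\tau\in\mathcal L^2$ depending continuously on $\tau\in B$, such that:
\begin{enumerate}
\item[(i)] $0<k_i(\tau)<\infty$ for each $i$, except that $k_3(\tau)=\infty$ in case (b);
\item[(ii)] $e^{-st}S_{k(\tau)}(t)\to\langle\cdot,\phi_\tau\rangle\phi_\tau$ in operator norm as $t\to\infty$, uniformly on $B$;
\item[(iii)] $\langle\phi_\tau,\psi^j\rangle$ has the sign of $1-\tau_j$, and $\langle\phi_\tau,\phi_{\tau'}\rangle>0$ for all $\tau,\tau'\in B$.
\end{enumerate}
\end{lemma}

The next lemma allows us to pass from the linearization to $\Sigma$.

\begin{lemma}\label{lem:wp}
Fix a piecewise constant gain $k$ on $[0,T_p]$. Assume that its first phase is clamped, and that the set $\{i:k_i<\infty\}$ is the same in all the phases that are not clamped. Let $\mathcal M$ be the evolution operator of the linearized closed loop over $[0,T_p]$. Then, for each small enough $u(0)\in\mathcal L^2$, there exists a unique solution on $[0,T_p]$ satisfying \eqref{spring}. Moreover,
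\[
\sup_{[0,T_p]}\Big(\|u\|+\sum_i|u_i|\Big)\le C\|u(0)\|,\qquad\|u(T_p)-\mathcal Mu(0)\|\le C\|u(0)\|^2 .
\]
\end{lemma}

\subsection{$\mathcal L^2$ Exponential Stability}

\begin{theorem}\label{thm2}
Under Assumption \ref{ass}, there exist a periodic, piecewise constant gain $k(t)\in(0,\infty]^3$, with $k_3\equiv\infty$ in case (b), and constants $r,\kappa,\gamma>0$ with the following property. For each initial state with $\|u(0)\|\le r$, the system $\Sigma$ under \eqref{spring} has a unique complete solution. This solution is extracting, and
\[
\|u(t)\|\le\kappa e^{-\gamma t}\|u(0)\|\qquad\forall t\ge0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Sending one mode into the stable subspace.} Let $\tau^0\in B$ have all its coordinates equal to $1-\delta$. For $\theta>0$, we let
\[
\mathcal N(\tau):=S_{k(\tau)}(\theta)\,S_{k(\tau^0)}(\theta).
\]
By Lemma \ref{lem:springs}, for $i,j\in\mathcal J$ and as $\theta\to\infty$,
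\[
e^{-2s\theta}\langle\mathcal N(\tau)\psi^i,\psi^j\rangle\to
\langle\psi^i,\phi_{\tau^0}\rangle\,\langle\phi_{\tau^0},\phi_\tau\rangle\,\langle\phi_\tau,\psi^j\rangle
\]
uniformly on $B$. The limit has the sign of $1-\tau_j$. Hence, we can fix $\theta$ so that $\langle\mathcal N(\tau)\psi^i,\psi^j\rangle$ is positive on the face $\tau_j=1-\delta$ and negative on the face $\tau_j=1+\delta$.

These functions are continuous in $\tau$, since the forms defining $A_{k(\tau)}$ have a common domain and depend continuously on $\tau$. By the Poincar\'e-Miranda theorem, continuous functions with such signs on opposite faces of a box have a common zero. Thus, for each $i\in\mathcal J$, there exists $\tau^i\in B$ such that $\mathcal N_i:=\mathcal N(\tau^i)$ satisfies
\begin{equation}\label{kill}
\Pi\mathcal N_i\psi^i=0 .
\end{equation}

\emph{Step 2: Building the period.} Let $S:=S_\infty(T)$, with $T>0$ to be chosen. In case (b), we take $\mathcal M:=S\mathcal N_1S$, and we split each factor $S$ as $S\Pi+S(I-\Pi)$. The term containing $S\Pi$ twice vanishes by \eqref{kill}. Hence, by \eqref{dich},
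\[
\|\mathcal M\|\le3\|\mathcal N_1\|e^{(s-\nu)T}.
\]
In case (a), we take
\[
\mathcal M:=S\,\mathcal N_2\,S\,\mathcal N_1^*\,S .
\]
Since the semigroups are self-adjoint, $\mathcal N_1^*$ is realized by applying the two phases of $\mathcal N_1$ in reverse order. By \eqref{kill}, the range of $\Pi\mathcal N_1^*\Pi$ is orthogonal to $\psi^1$, so it lies in $\mathbb R\psi^2$. This line is preserved by $S$ and annihilated by $\Pi\mathcal N_2$. Thus, the term containing $S\Pi$ three times vanishes, and
\[
\|\mathcal M\|\le7\|\mathcal N_1\|\|\mathcal N_2\|e^{(2s-\nu)T}.
\]
We have $s<\nu$ in case (b) and $2s<\nu$ in case (a). Hence, we can fix $T$ so that $\|\mathcal M\|\le1/4$. We define $k(t)$ by repeating periodically the phases that make up $\mathcal M$, and we call $T_p$ the period.

\emph{Step 3: The nonlinear equation.} By Lemma \ref{lem:wp}, $\|u(T_p)\|\le\|u(0)\|/2$ when $u(0)$ is small. Iterating gives a unique complete solution, the exponential estimate, and $\sup_t|u_i|\le C\|u(0)\|$. If $k_i=\infty$, then $P_i=0$. Otherwise, $P_i\le-k_iu_i^2+|u_i|^3/3$, which is nonpositive when $r$ is small.
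\end{proof}

\begin{remark}
Switching is essential in \eqref{spring}. If $\Lambda_1>4$, then $\psi^1$ belongs to the form domain of every $A_k$, and the form is negative on it. Hence, every constant gain leaves the linearization unstable.
\end{remark}

\begin{remark}
The law \eqref{spring} only uses the force at each actuator. With an exact model, the same inputs can be computed from the intermittent measurements of \cite{MPW}. Indeed, we may take $T$ larger than the sensing period. Each clamped phase then contains a measurement of each sub-domain. Since the sub-domains are decoupled in that phase, these two measurements determine the subsequent inputs.
\end{remark}

\subsection{$\mathcal L^2$ Instability for Large $\lambda$}

We now allow the actuators to store the energy that they remove and to inject it later. The net energy supplied to $J_j$ up to time $t$ is
\[
E_j(t):=\tfrac12\|u(t)\|_{J_j}^2-\tfrac12\|u(0)\|_{J_j}^2+\int_0^ta_{J_j}(u)\,dt',
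\]
where the subscript indicates the interval of integration. By \eqref{energy}, $E_1+E_2$ is the integral of $P_1+P_2+P_3$. When $u_2=0$, $E_1$ is the integral of $P_1$.

\begin{lemma}\label{lem:freq}
There exists an absolute constant $\Lambda_*$ with the following property. If $\Lambda=\lambda\ell^2/\pi^2\ge\Lambda_*$, then there exist $c>0$ and $\gamma\in(0,\mu_1)$, different from every $\mu_n$, such that
\begin{equation}\label{freq}
a(\phi,\bar\phi)+\gamma\|\phi\|^2\ge c\|\phi\|_{H^2}^2
\end{equation}
for each $\omega\in\mathbb R$ and each complex solution of
\begin{equation}\label{ode}
\phi''''+\lambda\phi''+(\gamma+\mathrm i\omega)\phi=0,\qquad\phi'(0)=\phi'(\ell)=0 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm3}
Assume that $\Lambda_1\ge\Lambda_*$, and let $\psi_1$ be the first clamped mode of $J_1$, extended by zero. Let either $E:=E_1$ with $Y$ arbitrary, or $E:=E_1+E_2$ with $Y=L/2$. Then, there exist $\eta,r>0$ such that, for each $\rho>0$, no complete solution satisfies
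\[
\|u(0)-\rho\psi_1\|\le\eta\rho,\qquad\sup_{t\ge0}E(t)\le\eta\rho^2,\qquad\sup_{t\ge0}\|u(t)\|\le r .
\]
In particular, if $Y=L/2$ and $\lambda L^2\ge4\pi^2\Lambda_*$, then the origin is not stabilizable by extraction.
\end{theorem}

\begin{proof}
We work on $J_1$ in the first case and on $J_1\cup J_2$ in the second. In the second case, the sub-domains have the same length, so Lemma \ref{lem:freq} holds on both with the same $\gamma$. We let $q:=a+\gamma\langle\cdot,\cdot\rangle$, extended as a Hermitian form. Assume that such a solution exists, with $\eta\le1$, and let
\[
y(t):=e^{-\gamma t}u(t)\quad(t\ge0),\qquad y(t):=\rho e^{(\mu_1-\gamma)t}\psi_1\quad(t<0).
\]
The bound on $E$ and \eqref{basic} give $\int_0^t\|u\|_{H^2}^2=O(1+t)$. Since $0<\gamma<\mu_1$, the quantity $\mathcal Y:=\int_{\mathbb R}\|y\|_{H^2}^2dt$ is finite. The negative times alone give $\mathcal Y\ge c\rho^2$.

We multiply $E(t)\le\eta\rho^2$ by $2\gamma e^{-2\gamma t}$ and integrate, to obtain
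\[
\int_0^\infty q(y)\,dt\le\tfrac12\|u(0)\|^2+\eta\rho^2 .
\]
Since $q(\psi_1)=\gamma-\mu_1$, we also have $\int_{-\infty}^0q(y)\,dt=-\rho^2/2$. Hence,
\begin{equation}\label{upper}
\int_{\mathbb R}q(y)\,dt\le3\eta\rho^2 .
\end{equation}

Next, let $v:=u(0)-\rho\psi_1$, which is the jump of $y$ at $t=0$. Let $f:=-e^{-\gamma t}uu_x$ for $t>0$, and $f:=0$ for $t<0$. By \eqref{basic}, $\|f\|\le Cr\|y\|_{H^2}$. We use \eqref{weak} with clamped test functions $\chi$ and take the Fourier transform in time. For almost all $\omega$, we obtain
\[
\mathrm i\omega\langle\hat y,\chi\rangle+q(\hat y,\chi)=\langle\hat f+v,\chi\rangle .
\]
Thus, $\hat y=\phi+\zeta$, where $\phi$ solves \eqref{ode} on each sub-domain and
\[
\zeta:=(\gamma+\mathrm i\omega+A_\infty)^{-1}(\hat f+v),
\]
with $A_\infty$ the clamped operator. On clamped functions, $\|\zeta\|_{H^2}^2$ is comparable to $\sum_n|\gamma-\mu_n|\,|\langle\zeta,\psi_n\rangle|^2$, summed over the sub-domains. Moreover, $|d|/(d^2+\omega^2)$ is at most $1/|d|$, and its integral in $\omega$ is $\pi$. Hence,
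\[
\int_{\mathbb R}\|\zeta\|_{H^2}^2d\omega\le C(r^2\mathcal Y+\eta^2\rho^2).
\]
By \eqref{freq} and Young's inequality, $q(\hat y)\ge c\|\hat y\|_{H^2}^2-C\|\zeta\|_{H^2}^2$. Plancherel's identity and \eqref{upper} then give
\[
\mathcal Y\le C(r^2\mathcal Y+\eta\rho^2).
\]
For small $r$ and $\eta$, this contradicts $\mathcal Y\ge c\rho^2$.
\end{proof}

\begin{remark}
The proof for $E=E_1$ only uses the equation on $J_1$. Hence, it also covers a single interval with zero slopes and with values controlled at both ends. We have not computed $\Lambda_*$. However, Case 1 in the proof of Lemma \ref{lem:freq} is explicit, and it gives the conclusion of Theorem \ref{thm3} already for $19\le\Lambda_1<20$.
\end{remark}

\section{Conclusion and Future Work}

With one actuator on each sub-domain, removing energy cannot stabilize an unstable Kuramoto-Sivashinsky equation, whatever is measured. A second actuator on the same sub-domain makes local stabilization possible on an explicit range of unstable parameters. For sub-domains of equal length, this possibility is lost for large $\lambda$, even with energy storage.

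When the inner actuator is used, we have not determined the exact set of parameters that are stabilizable by extraction. We also do not know whether the admissible values of $\lambda$ are bounded for every $Y\neq L/2$, or whether Theorem \ref{thm2} has a global version. Finally, Theorems \ref{thm1} and \ref{thm3} exclude Lyapunov stability, and leave open whether extracting inputs can produce convergence after a large excursion.

\begin{thebibliography}{99}

\bibitem{K99} M.~Krsti\'c, ``On global stabilization of Burgers' equation by boundary control,'' \emph{Systems \& Control Letters}, vol.~37, pp.~123--141, 1999.

\bibitem{LK} W.-J.~Liu and M.~Krsti\'c, ``Stability enhancement by boundary control in the Kuramoto-Sivashinsky equation,'' \emph{Nonlinear Analysis}, vol.~43, pp.~485--507, 2001.

\bibitem{W} J.~C.~Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--393, 1972.

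\bibitem{CGM} E.~Cerpa, P.~Guzm\'an, and A.~Mercado, ``On the control of the linear Kuramoto-Sivashinsky equation,'' \emph{ESAIM: COCV}, vol.~23, pp.~165--194, 2017.

\bibitem{CL} J.-M.~Coron and Q.~L\"u, ``Fredholm transform and local rapid stabilization for a Kuramoto-Sivashinsky equation,'' \emph{Journal of Differential Equations}, vol.~259, pp.~3683--3729, 2015.

\bibitem{Lh} H.~Lhachemi, ``Local output feedback stabilization of a nonlinear Kuramoto-Sivashinsky equation,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, pp.~8165--8170, 2023.

\bibitem{BKS} L.~Bhan, M.~Krsti\'c, and Y.~Shi, ``Rapid Fredholm stabilization of the Kuramoto-Sivashinsky equation with unrestricted, spatially-varying anti-diffusion,'' arXiv:2610.08764, 2026.

\bibitem{MPW} M.~Maghenem, C.~Prieur, and E.~Witrant, ``Boundary control of the Kuramoto-Sivashinsky equation under intermittent data availability: With proofs,'' arXiv:2204.02117, 2022.

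\bibitem{BMWP} M.~C.~Belhadjoudja, M.~Maghenem, E.~Witrant, and C.~Prieur, ``Adaptive boundary control of the Kuramoto-Sivashinsky equation under intermittent sensing,'' arXiv:2403.18055, 2024.

\bibitem{BKMW} M.~C.~Belhadjoudja, M.~Krsti\'c, M.~Maghenem, and E.~Witrant, ``From Sontag's to Cardano-Lyapunov formula for systems not affine in the control: Convection-enabled PDE stabilization,'' arXiv:2403.18071, 2024.

\bibitem{O} E.~M.~Ouhabaz, \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.

\bibitem{Le} G.~A.~Leonov, ``The Brockett problem in the stability theory for linear differential equations,'' \emph{St.~Petersburg Mathematical Journal}, vol.~13, pp.~613--628, 2002.

\bibitem{BL} R.~W.~Brockett and H.~B.~Lee, ``Frequency-domain instability criteria for time-varying and nonlinear systems,'' \emph{Proceedings of the IEEE}, vol.~55, pp.~604--619, 1967.

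\bibitem{MFS} F.~A.~Miranda-Villatoro, F.~Forni, and R.~Sepulchre, ``Analysis of Lur'e dominant systems in the frequency domain,'' arXiv:1710.01645, 2017.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:chain}}

By \eqref{basic}, $f:=-uu_x$ belongs to $\mathcal L^2_{\rm loc}(I;\mathcal L^2)$. We mollify \eqref{weak} in time on a compact interval interior to $I$. The mollified function $u^\varepsilon$ is smooth with values in $X'$. Testing with $\chi^\varepsilon:=\nabla\Psi(u^\varepsilon)$ gives
\[
\frac{d}{dt}\Psi(u^\varepsilon)=-a(u^\varepsilon,\chi^\varepsilon)+\langle f^\varepsilon,\chi^\varepsilon\rangle+\sum_iF_i^\varepsilon\chi^\varepsilon(x_i).
\]
We have $u^\varepsilon\to u$ in $C(\mathcal L^2)\cap\mathcal L^2(X)$. Hence, $\chi^\varepsilon\to\chi$ in $C(\mathcal L^2)$ and, being bounded in $\mathcal L^2(X)$, also weakly in that space. Furthermore, $f^\varepsilon\to f$ in $\mathcal L^2(\mathcal L^2)$ and $F_i^\varepsilon\to F_i$ in $\mathcal L^1$, while $\chi^\varepsilon(x_i)\to\chi(x_i)$ boundedly and almost everywhere. Thus, the integrated identity passes to the limit. It extends to the endpoints of $I$ by continuity. \hfill$\blacksquare$

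\subsection{Proof of Lemma \ref{lem:spec}}

By scaling, we take $\ell=\pi$, so that $\lambda=\Lambda$.

(i) For $\phi\in H_0^2$, the function $\phi'$ is $\pi$-periodic with zero mean. The Wirtinger and Poincar\'e inequalities give $\|\phi''\|^2\ge4\|\phi'\|^2\ge4\|\phi\|^2$. Hence, $a(\phi)\ge(4-\lambda)\|\phi\|^2$ when $\lambda\le4$. For every $\lambda$, the test function $1-\cos2x$ gives
\begin{equation}\label{mulow}
\mu_1\ge\tfrac43(\lambda-4).
\end{equation}

(ii) By (i), $\mu_1\ne0$. Assume that $\psi'''(0)=0$ for every eigenfunction $\psi$ associated with $\mu_1$. By reflection, $\psi'''(\pi)=0$ as well. Take one such $\psi$ and let $g(x):=\int_0^x\psi$. Integrating the equation of $\psi$, we obtain
\[
g''''+\lambda g''=\psi'''+\lambda\psi'=-\mu_1g .
\]
At $x=\pi$, this gives $g(\pi)=0$. Hence, $g$ is also a clamped eigenfunction associated with $\mu_1$, and therefore $\psi''(0)=g'''(0)=0$. All four Cauchy data of $\psi$ at $0$ vanish, which is a contradiction.

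(iii) Let $\phi=\sum_{n\ge0}c_n\cos nx\in H_0^2$ satisfy $c_2=0$. Since $\lambda\le5$,
\[
\frac2\pi\big(a(\phi)-10\|\phi\|^2\big)\ge-20c_0^2-14c_1^2+26c_3^2+\sum_{n\ge4}\frac{n^4}{2}c_n^2 .
\]
The conditions $\phi(0)=\phi(\pi)=0$ mean that the $c_n$ of each parity sum to zero. As $\sum_{n\ge4}2n^{-4}\le2/81$, the Cauchy-Schwarz inequality gives
\[
c_0^2\le\frac2{81}\sum_{n\ge4,\ \rm even}\frac{n^4}2c_n^2,\qquad
c_1^2\le\Big(\frac1{26}+\frac2{81}\Big)\Big(26c_3^2+\sum_{n\ge5,\ \rm odd}\frac{n^4}2c_n^2\Big).
\]
Since $40/81<1$ and $14(1/26+2/81)<1$, we have $a(\phi)\ge10\|\phi\|^2$. By the min-max principle, $\mu_2\le-10\le-2\lambda^2/5$. By \eqref{mulow}, $\mu_1>-10$. Hence, $\mu_1$ is simple, and $\psi_1$ is either even or odd. It is not odd, since odd functions have $c_2=0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:order}}

Let $\nu_n:=\mu_1+1-\mu_n\ge1$. A function $\chi\in\mathcal L^2$ belongs to $H_0^2$ if and only if $\sum\nu_n\langle\chi,\psi_n\rangle^2$ is finite, and this sum is then comparable to $\|\chi\|_{H^2}^2$. Let $g\in X_1$ be the solution of
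\begin{equation}\label{lift}
g''''+\lambda g''+(\mu_1+1)g=0,\qquad g(0)=1 .
\end{equation}
By \eqref{green}, $g_n:=\langle g,\psi_n\rangle=b_n/\nu_n\ge0$. Let $\phi_n:=\langle\phi,\psi_n\rangle$. Since $(hg_n)_-=h_-g_n$, we have
\[
|(\phi_n)_--h_-g_n|\le|\phi_n-hg_n| .
\]
As $\phi-hg\in H_0^2$, it follows that $\phi^\ominus-h_-g\in H_0^2$, with norm at most $C\|\phi\|_{H^2}$. This proves the first three claims. It also shows that $\phi^\oplus\in X_1$ and $\phi^\oplus(0)=h_+$.

If $h\le0$, then $\phi^\oplus\in H_0^2$, so its series converges in $H^2$. By \eqref{green},
\[
a(\phi^\ominus,\phi^\oplus)=\sum_n(\phi_n)_+\big(-\mu_n(\phi_n)_--b_nh_-\big)=-h_-\sum_nb_n(\phi_n)_+\le-b_1(\phi_1)_+h_- .
\]
If $h>0$, then $\phi^\ominus\in H_0^2$, and the same computation gives $a(\phi^\oplus,\phi^\ominus)=-h\sum_nb_n(\phi_n)_-\le0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:cubic}}

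Let $\phi\ne0$, $h:=\phi(0)$, and $\xi:=|h|/\|\phi\|$. From $h^2\le2\|\phi\|\|\phi'\|$ and $\|\phi'\|^2\le\|\phi\|\|\phi''\|$, we obtain $\|\phi''\|^2\ge\xi^8\|\phi\|^2/16$. By \eqref{basic}, and since $\|\phi\|\le1$,
\[
-a(\phi)+\frac{|h|^3}{3}\le\Big(-\frac{\xi^8}{32}+\frac{\lambda^2}{2}+\frac{\xi^3}{3}\Big)\|\phi\|^2 .
\]
This is negative when $\xi$ exceeds some $\xi_0$. Since $\mu_1>0$, the claim follows in that case.

Now, let $\xi\le\xi_0$. The form $q:=a+\mu_1\langle\cdot,\cdot\rangle$ is nonnegative on $H_0^2$. With $g$ from \eqref{lift}, we have $q(\phi,g)=g'''(0)h-\langle\phi,g\rangle$. Expanding $q(\phi-hg)\ge0$ gives
\[
-a(\phi)\le\mu_1\|\phi\|^2+C(h^2+|h|\|\phi\|).
\]
Finally, $h^2\le\xi_0|h|\|\phi\|$ and $|h|^3\le\xi_0^2|h|\|\phi\|$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:springs}}

Let $q:=a+s\langle\cdot,\cdot\rangle$. On each $J_j$ with $j\in\mathcal J$, the numbers in \eqref{sigma} satisfy
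\begin{equation}\label{order}
\sigma_1>s>\sigma_n\qquad\forall n\ne1 .
\end{equation}
In case (a), this holds because $\xi(1-\xi)\geq4/25$ exactly when $1/5\le\xi\le4/5$. In case (b), we have $\sigma_1\ge52\lambda^2/289$ and $\sigma_n\le16\lambda^2/289$ for $n\ne1$.

By \eqref{order}, $q$ is positive definite on the even functions on $J_j$ with zero end slopes. Since $\psi^j$ is even, its growth rate is less than $s$. In case (b), the growth rates on $J_2$ are at most $-\lambda^2/9$, by Lemma \ref{lem:spec}(i). Together with Lemma \ref{lem:spec}(iii), this proves \eqref{dich} and shows that $q$ is coercive on $X_0$.

Hence, for each $h\in\mathbb R^3$, there is a unique $Gh\in X$ that takes the value $h_i$ at $x_i$ and is $q$-orthogonal to $X_0$. If $\phi\in X$ takes the same values, then
\begin{equation}\label{split}
q(\phi)=q(\phi-Gh)+q(Gh),
\end{equation}
and this identity also holds on each sub-domain.

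For $j\in\mathcal J$, let $g_j^\pm$ be the restriction of $Gh$ to $J_j$ when the value at $Y$ is $1$ and the value at the outer end is $\pm1$. By uniqueness, $g_j^+$ is even and $g_j^-$ is odd, so they are $q$-orthogonal. By \eqref{order}, $q(g_j^+)>0$. Comparing $g_j^-$ with the first cosine in \eqref{split}, we obtain $q(g_j^-)\le(s-\sigma_1)\ell_j/2<0$. Thus,
\[
c_j:=\tfrac14\big(q(g_j^+)-q(g_j^-)\big)>0,\qquad d_j:=-\tfrac12q(g_j^-)>0 .
\]
In case (a), it follows that
\begin{equation}\label{Q}
q(Gh)=c_1(h_1+h_2)^2+c_2(h_3+h_2)^2-d_1h_1^2-(d_1+d_2)h_2^2-d_2h_3^2 .
\end{equation}
In case (b), we only consider $h_3=0$. On $J_2$, the function $\frac12\big(1+\cos(\pi(x-Y)/\ell_2)\big)$ has $q$-value $\ell_2(3s-\sigma_1)/8$. This is nonpositive, since $\sigma_1\ge3\lambda^2/16$ on $J_2$. Hence, \eqref{Q} holds with $c_2:=0$ and some $d_2\ge0$.

Now, we choose
\[
k_1:=d_1+c_1(\tau_1^{-1}-1),\qquad k_2:=d_1+d_2+\sum_{j\in\mathcal J}c_j(\tau_j-1),
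\]
and $k_3:=d_2+c_2(\tau_2^{-1}-1)$ in case (a). These gains are positive when $\delta$ is small. By \eqref{split} and \eqref{Q}, the form of $A_{k(\tau)}+s$ is
\[
q(\phi-Gh)+\frac{c_1}{\tau_1}(h_1+\tau_1h_2)^2+\frac{c_2}{\tau_2}(h_3+\tau_2h_2)^2,
\]
where the last term is absent in case (b). Hence, $A_{k(\tau)}+s\ge0$. Its kernel is spanned by $G(-\tau_1,1,-\tau_2)$ in case (a) and by $G(-\tau_1,1,0)$ in case (b). We let $\phi_\tau$ be this vector divided by its norm. The operator has compact resolvent, and its second eigenvalue is positive and continuous in $\tau$. This proves (ii).

On $J_j$, the vector $\phi_\tau$ is a positive multiple of $(1-\tau_j)g_j^++(1+\tau_j)g_j^-$. Since $\psi^j$ is even, $\langle g_j^-,\psi^j\rangle=0$. Moreover, $q(g_j^+,\psi^j)=0$ and \eqref{green} give $\langle g_j^+,\psi^j\rangle=2b_1/(s-\mu_1)>0$. This proves the first part of (iii). The second part follows by reducing $\delta$. \hfill$\blacksquare$

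\subsection{Proof of Lemma \ref{lem:wp}}

Let $\mathcal Z:=C([0,T_p];\mathcal L^2)\cap\mathcal L^2(0,T_p;X)$. The energy estimate, applied on each phase, shows that the solution of $\dot y+A_{k(t)}y=f$ satisfies
\[
\|y\|_{\mathcal Z}\le C\big(\|y(0)\|+\|f\|_{\mathcal L^2(\mathcal L^2)}\big).
\]
By \eqref{basic}, $\mathcal Z$ embeds in $\mathcal L^4(H^1)$. Hence, $(y,\tilde y)\mapsto y\tilde y_x$ is bounded from $\mathcal Z\times\mathcal Z$ to $\mathcal L^2(\mathcal L^2)$. For small $u(0)$, the contraction principle gives $u\in\mathcal Z$ such that $\dot u+A_{k(t)}u=-uu_x$ and $\|u\|_{\mathcal Z}\le C\|u(0)\|$. The estimate on $u(T_p)-\mathcal Mu(0)$ follows. Uniqueness in $\mathcal Z$ follows from the same bounds on short intervals, where the $\mathcal L^4(H^1)$ norms are small.

On a phase starting at $t_0$, maximal regularity shows that $u-S_k(t-t_0)u(t_0)$ is square integrable with values in $D(A_k)$ and continuous with values in the form domain. Hence, at the end of a clamped phase, $u\in X_0$ and $\|u\|_{H^2}\le C\|u(0)\|$. This bound persists through the following spring phases, whose common form domain contains $X_0$. This bounds the inputs.

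Finally, the elements of $D(A_k)$ are $H^4$ on each sub-domain, so the forces are given by \eqref{forces}. They are integrable in time. Indeed, the interpolation inequality $\|\phi'''\|_\infty\le C\|\phi\|^{1/8}\|\phi\|_{H^4}^{7/8}$ shows that the contribution of $S_k(t-t_0)u(t_0)$ is $O((t-t_0)^{-7/8})$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:freq}}

We take $\ell=\pi$, so that $\lambda=\Lambda$. For $n\in\mathbb Z$, we let $d_n:=\gamma-\sigma_n=n^4-\lambda n^2+\gamma$.

\emph{Reduction.} If $\phi$ solves \eqref{ode}, then $\phi_n:=\int_0^\pi\phi\cos nx\,dx$ satisfies
\[
(d_n+\mathrm i\omega)\phi_n=\phi'''(0)-(-1)^n\phi'''(\pi).
\]
The right-hand side depends only on the parity of $n$. The left-hand side of \eqref{freq} equals $\pi^{-1}\sum_{n\in\mathbb Z}d_n|\phi_n|^2$. If no $d_n$ vanishes, then $\|\phi\|_{H^2}^2$ is comparable to $\sum|d_n||\phi_n|^2$. Hence, it is enough to choose $\gamma$ so that no $d_n$ vanishes and, for each of the two parity classes $\mathcal C\subset\mathbb Z$,
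\begin{equation}\label{Gamma}
\Gamma_{\mathcal C}(\omega):=\sum_{n\in\mathcal C}\frac{d_n}{d_n^2+\omega^2}>0\qquad\forall\omega\in\mathbb R .
\end{equation}
Indeed, only finitely many $d_n$ are negative, so the ratio of $\Gamma_{\mathcal C}$ to $\sum_{\mathcal C}|d_n|/(d_n^2+\omega^2)$ tends to $1$ at infinity. Under \eqref{Gamma}, this ratio has a positive lower bound.

\emph{Choice of $\gamma$.} Let $\lambda\ge19$, and let $N\ge3$ be the integer such that
\begin{equation}\label{N}
2N^2-2N+7\le\lambda<2N^2+2N+7 .
\end{equation}
We take $m:=1$ if $\lambda-2N^2\notin[2,20]$. Otherwise, we take $m:=4$ and assume that $N$ is large. We let
\[
n_\pm:=N\pm m,\qquad\gamma:=\tfrac12(\sigma_{n_-}+\sigma_{n_+}),\qquad\Delta:=\lambda-n_-^2-n_+^2\ne0 .
\]
Then, $d_{n_-}=-d_{n_+}\ne0$, so the corresponding terms in \eqref{Gamma} cancel. The clamped test function $\cos n_-x-\cos n_+x$ gives $\gamma\le\mu_1$. Once \eqref{freq} is proved, $\gamma$ differs from every $\mu_n$, since an associated eigenfunction would violate \eqref{freq} with $\omega=0$.

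A direct computation gives $d_n=(n^2-\alpha^2)(n^2-\beta^2)$, where
\[
\alpha^2=n_-^2+\frac\Delta2-\epsilon,\qquad\beta^2=n_+^2+\frac\Delta2+\epsilon,
\]
\[
2\epsilon:=\sqrt{\Delta^2+(n_+^2-n_-^2)^2}-(n_+^2-n_-^2)\in(0,|\Delta|).
\]
In both cases below, $\alpha$ and $\beta$ are positive, $|\alpha-n_-|<1$, and $|\beta-n_+|<1$. In particular, no $d_n$ vanishes and $\gamma=d_0>0$.

Let $\mathcal C'$ be the class that does not contain $n_\pm$. The partial-fraction expansion of the tangent gives
\[
\Gamma_{\mathcal C'}(0)=\frac{\pi}{2(\beta^2-\alpha^2)}\left(\frac{\tan\frac\pi2(\beta-n_+)}{\beta}-\frac{\tan\frac\pi2(\alpha-n_-)}{\alpha}\right).
\]
We claim that
\begin{equation}\label{zero}
\Gamma_{\mathcal C'}(0)>0 .
\end{equation}
If $\Delta<0$, then $n_--\alpha>n_+-\beta>0$, and \eqref{zero} follows. If $\Delta>0$, then $m=1$ and $18<\Delta<2N+5$, which forces $N\ge7$ and $\Delta\le3N$. Hence, $2\epsilon\ge\Delta^2/(9N)$, and
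\[
2\epsilon(n_-^2+n_+^2)>4N\Delta=\Delta(n_+^2-n_-^2).
\]
This is equivalent to $\beta/n_+>\alpha/n_-$. Thus, $(\beta-n_+)/\beta>(\alpha-n_-)/\alpha>0$, and also $\beta-n_+>\alpha-n_-$. Since $\tan(\pi t/2)/t$ increases on $(0,1)$, \eqref{zero} follows again.

\emph{Case 1: $m=1$.} We have $D:=-d_N=6N^2+1-\lambda>0$ and, by \eqref{N},
\begin{align*}
d_{N-2}-D&=2(2N-1)(\lambda-2N^2+2N-7)\ge0,\\
d_{N+2}-D&=2(2N+1)(2N^2+2N+7-\lambda)>0 .
\end{align*}
Hence, $N-2<\alpha<N<\beta<N+2$. By the monotonicity of $d_n$ outside its roots, $d_n\ge D$ whenever $\big||n|-N\big|\ge2$. In the class containing $n_\pm$, all the terms that remain after cancellation are therefore positive. In $\mathcal C'$, each $d_n$ satisfies $d_n\ge D$ or $d_n=-D$, so that
\[
\frac{d_n}{d_n^2+\omega^2}\ge\frac{D^2}{D^2+\omega^2}\,\frac1{d_n}.
\]
Summing over $\mathcal C'$ and using \eqref{zero}, we obtain \eqref{Gamma}.

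\emph{Case 2: $m=4$.} Here, $-30\le\Delta\le-12$, and the limits below are taken as $N\to\infty$, uniformly in $\Delta$. We have $\alpha-n_-\to0$ and $\beta-n_+\to0$. For $p\ge-N$, let $\delta_p:=d_{N+p}/(4N^2)$. The factorization of $d_n$ shows that $\delta_p\to p^2-16$ for each fixed $p$, and that $\delta_p\ge cp^2$ when $|p|\ge5$. By dominated convergence, the functions
\[
\xi\mapsto2N^2\,\Gamma_{\mathcal C}\big(4N^2\sqrt\xi\big)
\]
and their first derivatives converge uniformly on $[0,\infty)$. The limits are
\[
\Gamma^{\pm}(\xi):=\sum_{|p|\ne4}\frac{p^2-16}{(p^2-16)^2+\xi},
\]
where $p$ is even for $\Gamma^+$ and odd for $\Gamma^-$. The class $\mathcal C'$ corresponds to $\Gamma^-$.

For $\xi>0$, write $\pi\sqrt{-16+\mathrm i\sqrt\xi}=x+\mathrm iy$ with $x,y>0$. Then, $y^2=16\pi^2+x^2$ and $2xy=\pi^2\sqrt\xi$. The partial-fraction expansions of $\coth$ and $\tanh$ give
\[
\Gamma^\pm(\xi)=\frac{\pi^2}{2(x^2+y^2)}\,\frac{x\sinh x\mp y\sin y}{\cosh x\mp\cos y}.
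\]
Since $|y\sin y|\le y(y-4\pi)=x^2y/(y+4\pi)$, both numerators are at least $4\pi x^2/(y+4\pi)$. Hence, $\Gamma^\pm>0$ on $(0,\infty)$. As $\xi\to0$, we have $\cosh x-\cos y\sim x^2/2$ and $x^2\sim\pi^2\xi/64$. It follows that
\[
\Gamma^+(0)>0,\qquad\Gamma^-(0)=0,\qquad(\Gamma^-)'(0)>0 .
\]

We now prove \eqref{Gamma} for large $N$ on three ranges of $\xi$. On a small fixed interval $[0,\xi_0]$, the function associated with $\mathcal C'$ is increasing, so it is positive by \eqref{zero}. The other function is positive there because $\Gamma^+(0)>0$. Next, the terms with $|p|>8$ are positive, and
\[
\xi\sum_{|p|\le8}\frac{\delta_p}{\delta_p^2+\xi}=\sum_{|p|\le8}\delta_p+O(1/\xi)
\]
uniformly in $N$, where the sums run over one parity. The last sum tends to $96$ for even $p$ and to $40$ for odd $p$. This gives positivity on a fixed interval $[\xi_1,\infty)$. Finally, on $[\xi_0,\xi_1]$, positivity follows from uniform convergence. \hfill$\blacksquare$

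\end{document}
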